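# Ghost Edges in the Singular Value Decomposition of an Indicator Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study where, and by how much, the rank-$m$ truncated singular value decomposition $u_m$ of the indicator function of a plane domain leaves $[0,1]$. The boundary is assumed to consist of finitely many monotone $C^1$ arcs, at least one, and of finitely many segments parallel to the axes. We determine the limit profile of the error as $m\to\infty$. It is carried by the boundary and by countably many *ghost curves*, generated by horizontal and vertical moves between boundary points. An overshoot always persists at the boundary. For a smooth convex domain of positive curvature whose chess billiard has irrational rotation number, it persists in every open subset of the bounding rectangle. For an explicit Lipschitz domain, the supremum of $u_m$ tends to $+\infty$ and its infimum to $-\infty$. Finally, imposing the bounds, exactly or by a quadratic penalty, strictly increases the leading constant of best rank-$m$ approximation.

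*Key words:* Tensor product approximation; Singular value decomposition; Indicator function; Gibbs phenomenon; Chess billiard; Penalization

## 1. Introduction

Separated representations replace a function of several variables by a sum of products of functions of one variable. In two variables, the best such sum with $m$ terms in the $L^2$ norm is the truncated singular value decomposition (SVD)

$$u\approx u_m=\sum_{k=1}^m\sigma_k\,e_k^1\otimes e_k^2 .$$

When $u$ describes a geometry or a material, its pointwise bounds matter too. For instance, a diffusion coefficient has to remain positive after truncation.

Nouy and Falcó [12] decompose a smoothed indicator function of a three-dimensional object and record the extreme values of the truncations, which stay outside $[0,1]$ at high rank. They restore the bounds approximately by a penalty, observe that convergence deteriorates as the penalty grows, and ask for constructions that avoid this loss. Alternating projections offer another way of restoring bounds [3, 10]. These works leave aside a question about the unconstrained decomposition itself: *where does the truncated SVD of an indicator function violate its bounds, and how large does the violation become?*

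One would expect the Wilbraham–Gibbs phenomenon [5], an overshoot of about $9\%$ in a thin layer along the boundary. The closest analytic results that we know point in this direction. Kornev and Khromov [9] and Khromov [7] prove equiconvergence of eigenfunction expansions with trigonometric series, for kernels that jump along the sides and diagonals of a square or of a grid of squares. On the other hand, the SVD of a periodic convolution kernel orders its Fourier series by decreasing coefficients, and Körner [8] constructed a continuous function for which such a series diverges almost everywhere. Neither result covers the indicator function of an ellipse.

In this paper, we answer the question for plane domains whose boundary consists of finitely many monotone $C^1$ arcs and segments parallel to the axes (Assumption 2.1). The expected picture is right for the disc, but it is wrong in general. Singular functions propagate a jump along horizontal and vertical lines, and the error reappears on curves where $u$ is locally constant. We compute the limit profile of the error on all these curves (Theorem 3.3) and draw four consequences.

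- An overshoot always persists at the boundary (Theorem 4.3).
- For a smooth convex domain of positive curvature, the behaviour elsewhere is decided by the chess billiard, the boundary map that John [6] used for the wave equation and that also governs internal waves [4]. If its rotation number is irrational, the bounds fail in every open subset of the bounding rectangle, at all large ranks. If it is rational, the error concentrates on a compact null set (Theorem 4.4). The first case includes a noncircular ellipse in all but countably many orientations.
- There is a Lipschitz domain for which $u_m$ is unbounded in both directions (Theorem 4.7). For this domain, the truncated SVD of every positive two-phase diffusion coefficient takes negative values at all large ranks.
- All asymptotically optimal rank-$m$ approximations share these features. Hence some loss is unavoidable when bounds are imposed, whatever the algorithm (Theorem 5.2).

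The asymptotic size of $\sigma_m$ is obtained along the way and serves to fix the scale. The proof borrows two standard devices: the splitting of a perturbation into a part of small rank and a part of small norm [2, 14], and the mass transport principle [1].

The paper is organized as follows. Section 2 attaches a family of weighted graphs to the boundary. Section 3 establishes the limit profile. Section 4 describes the violations of the bounds and gives examples. Section 5 applies the results to penalized best approximations.

## 2. Indicator functions and boundary orbits

### 2.1. Singular value decomposition

Let $X,Y$ be bounded open intervals, regarded as disjoint sets. We put $Z=X\sqcup Y$, $\Omega=X\times Y$ and $V=L^2(\Omega)$, with norm $\|\cdot\|$. The set of sums of $m$ elementary tensors is denoted $\mathcal R_m$. Let $\mathcal O$ be an open set with closure in $\Omega$, and let $u=1_{\mathcal O}$.

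**Assumption 2.1.** *The boundary $\partial\mathcal O$ is a disjoint union of finitely many points and of finitely many open arcs joining these points. Each arc has $\mathcal O$ on exactly one side. It is either a horizontal or vertical segment, or the graph of a $C^1$ diffeomorphism $\gamma_a:I_a\to J_a$ between open intervals. There is at least one arc of the latter kind, called oblique.*

This assumption is in force throughout. It allows polygons with an oblique side and strictly convex $C^1$ domains. Let $\kappa_a=\pm1$ be the jump of $u$ when arc $a$ is crossed upwards. Almost everywhere,

$$u(x,y)=u^0(x,y)+\sum_a\frac{\kappa_a}2\,1_{I_a}(x)\operatorname{sgn}(y-\gamma_a(x)),\tag{1}$$

where $u^0$ has finite rank and accounts for the horizontal segments.

We fix any SVD $u=\sum_k\sigma_ke_k^1\otimes e_k^2$ with $\sigma_1\ge\sigma_2\ge\dots$, and denote by $u_m$ its $m$-th partial sum.

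**Remark 2.2.** Let $e$ be the indicator function of a box in $d-2$ further variables. The best rank-one approximations of $r\otimes e$ are the tensors $w\otimes e$ with $w$ a best rank-one approximation of $r$. The progressive multidimensional SVD of $u\otimes e$, in the sense of [12, Definition 3.2], is therefore $u_m\otimes e$. The violations described in Section 4 thus occur for cylinders in every dimension.

### 2.2. Orbits and their matrices

We make $Z$ into a graph by joining $x\in I_a$ to $\gamma_a(x)\in Y$. The edges are thus the points of the oblique arcs, and the degrees are bounded. The connected component $[z]$ of $z$ is its *orbit*. A *word* is a composition of maps $\gamma_a^{\pm1}$, defined on its maximal open interval.

A point is *regular* if its orbit contains no endpoint of an interval $I_a$ or $J_a$, and no point $z$ at which some word satisfies $g(z)=z$ and $g'(z)\ne1$. Fixed points of this kind are isolated, so only countably many points fail to be regular. For regular $x\in X$ and $z=g(x)\in[x]$, the number

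$$w_z=g'(x)\neq0$$

does not depend on the word $g$. It depends on the base point $x$, and $w_x=1$.

**Definition 2.3 (Orbit matrix).** *For regular $x\in X$, let $H_x$ be the real symmetric matrix indexed by $[x]$ whose only nonzero entries are*

$$H_x(x',y')=H_x(y',x')=\kappa_a\operatorname{sgn}(w_{y'})\,|w_{x'}w_{y'}|^{1/2},\qquad y'=\gamma_a(x').\tag{2}$$

This matrix may be unbounded. The next lemma is a variant of a known property of unimodular weighted graphs.

**Lemma 2.4.** *For almost every $x$, the matrix $H_x$ is essentially self-adjoint on the finitely supported vectors of $\ell^2([x])$.*

*Proof.* Consider the pairs $p=(z,\xi)$ with $z$ regular and $\xi\ne0$. Join $(x,\xi)$ to $(\gamma_a(x),\eta)$, where $\eta=\xi/\gamma_a'(x)$, by an edge of weight $\kappa_a\operatorname{sgn}(\eta)|\xi\eta|^{-1/2}$. On the component of $(x,\xi)$, the weighted adjacency matrix $A$ is $H_x/\xi$.

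The maps defining the edges preserve Lebesgue measure. Splitting the set of pairs in a common component into countably many graphs of such maps and their compositions gives the mass transport identity

$$\int\sum_qF(p,q)\,dp=\int\sum_qF(q,p)\,dp\qquad(F\ge0\text{ measurable}),$$

where $q$ runs over the component of $p$.

Let $E_M$ be the set of endpoints of edges whose weight exceeds $M$ in modulus. Its measure is at most $4M^{-1}\sum_a\int|\gamma_a'|^{1/2}$, which tends to $0$ as $M\to\infty$. Deleting these edges gives a bounded matrix $A_M$.

If $\psi\in\ell^2$ solves $A\psi=i\psi$, then $(A_M-i)\psi$ is supported in $E_M$. So $\psi$ lies in the range of $R=(A_M-i)^{-1}1_{E_M}$. Let $W$ be the partial isometry in the polar decomposition of $R$. Its entries are measurable, since it is the strong limit of $R(R^*R+\delta)^{-1/2}$ as $\delta\downarrow0$. We have $W=W1_{E_M}$ and $\psi=WW^*\psi$. Therefore $|\psi(p)|\le\|\psi\|\,\|W^*\delta_p\|$, while

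$$\int\|W^*\delta_p\|^2dp=\int\|W\delta_p\|^2dp\le|E_M|.$$

Letting $M\to\infty$, we find that $\psi=0$ is the only solution on almost every component. Since $A$ is real, both deficiency indices vanish. ■

From now on $H_x$ denotes the self-adjoint closure. We write $f(H_x)(z,z')$ for the matrix entries of $f(H_x)$, and $\mu_{zz'}$ for the spectral measures, so that $f(H_x)(z,z')=\int f\,d\mu_{zz'}$. We put

$$\beta(x)=\|H_x\delta_x\|=\Big(\sum_{a:\,x\in I_a}|\gamma_a'(x)|\Big)^{1/2},\qquad C=\frac1\pi\int_X|H_x|(x,x)\,dx .$$

The function $\beta$ is integrable, and $0<|H_x|(x,x)\le\beta(x)$ almost everywhere on each $I_a$. Hence $0<C<\infty$.

## 3. Limit profile of the error

### 3.1. Profiles

Let $\mathcal H$ be the Hilbert space of measurable functions $\phi(x,y,t)$, with $x\in X$, $y\in[x]\cap Y$ and $t\in\mathbb R$, for which

$$\|\phi\|_{\mathcal H}^2=\int_X\sum_{y\in[x]\cap Y}|w_y|\int_{\mathbb R}|\phi(x,y,t)|^2\,dt\,dx<\infty .$$

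The points $(x,y)$ involved lie on the graphs of the words from $X$ to $Y$. Words of length one give the oblique arcs. We call the other graphs *ghost curves*.

**Definition 3.1 (Profile).** *A family $F_h\in V$, with $h\to0$, has profile $\phi\in\mathcal H$ if*

*(i) $h^{-1}\|F_h\|^2\to\|\phi\|^2_{\mathcal H}$;*

*(ii) for every word $g$ from $X$ to $Y$, every compact interval $I$ in its domain and every $T>0$,*
$$F_h\big(x,\,g(x)+hg'(x)t\big)\to\phi(x,g(x),t)\quad\text{in }L^2(I\times(-T,T)).$$

**Remark 3.2.** The rescaling in (ii) has norm $O(h^{-1/2})$ on $V$. Profiles are therefore stable under approximation. If $F^n_h$ has profile $\phi^n$, if $\phi^n\to\phi$ in $\mathcal H$, and if $\lim_n\limsup_hh^{-1}\|F_h-F_h^n\|^2=0$, then $F_h$ has profile $\phi$.

The error of a truncated Fourier integral at a unit jump is

$$\rho(t)=\frac12\operatorname{sgn}t-\frac1\pi\int_0^t\frac{\sin s}s\,ds=\frac1\pi\int_1^\infty\frac{\sin t\xi}{\xi}\,d\xi .$$

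We have $|\rho|\le1/2$, and $\rho(\pi)\approx-0.0895$ gives the classical overshoot. Define

$$\Phi(x,y,t)=|w_y|^{-1/2}\,\big[H_x\,\rho(t|H_x|)\big](x,y).\tag{3}$$

This function is odd in $t$ and continuous for $t\neq0$.

### 3.2. Convergence result

**Theorem 3.3 (Convergence).** *Under Assumption 2.1, we have $m\sigma_m\to C=\|\Phi\|^2_{\mathcal H}$, and the error $u-u_m$ has profile $\Phi$ at the scale $h=\sigma_m$. In particular, $m\|u-u_m\|^2\to C^2$.*

The proof uses the following notation. For $v\in V$, let $\mathbf v$ be the self-adjoint operator on $L^2(Z)$ whose kernel is $v$ on $X\times Y$, its transpose on $Y\times X$, and zero elsewhere. For an odd function $f$, let $f_h[v]\in V$ be the kernel of $hf(\mathbf v/h)$ on $X\times Y$. Thus

$$f_h[u]=h\sum_kf(\sigma_k/h)\,e_k^1\otimes e_k^2 .$$

For a family $A(x,\xi)$ of real self-adjoint matrices carried by the edges of $[x]$, put

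$$\phi(f,A)(x,y,t)=\frac{i}{2\pi|w_y|^{1/2}}\int_{\mathbb R}f(A(x,\xi))(x,y)\,e^{-i\xi t}\,d\xi .$$

The graph is bipartite and $f$ is odd, so $f(A)\delta_x$ is supported in $Y$. Plancherel's identity then gives

$$\|\phi(f,A)-\phi(\tilde f,\tilde A)\|^2_{\mathcal H}=\frac1{2\pi}\int_X\int_{\mathbb R}\|f(A)\delta_x-\tilde f(\tilde A)\delta_x\|^2\,d\xi\,dx.\tag{4}$$

For $L\ge1$, choose continuous cutoffs $0\le\chi_a\le1$, compactly supported in $I_a$ and equal to $1$ at distance at least $L^{-2}$ from its ends. With $\psi(t)=\frac12\operatorname{sgn}(t)\max(1-|t|,0)$, define the localized kernel

$$k_h(x,y)=\sum_a\kappa_a\,\chi_a(x)\,\psi\Big(\frac{y-\gamma_a(x)}{Lh}\Big).$$

Let $\zeta(r)=1-(\sin r)/r$, which satisfies $0\le\zeta(r)\le\min(2,|r|)$. Let $A^L(x,\xi)$ be the symmetric matrix with entries

$$A^L(x',y')=\chi_a(x')\,\zeta(L\xi/w_{y'})\,H_x(x',y')/\xi,\qquad y'=\gamma_a(x').$$

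These entries are at most $L\chi_a(x')|\gamma_a'(x')|^{-1/2}$ in modulus. Hence $A^L$ is bounded uniformly in $(x,\xi)$. Finally, put $A^\infty=H_x/\xi$.

*Proof of Theorem 3.3.* First let $f\in C^1_c(\mathbb R)$ be odd. By Lemma 3.5 below, $f_h[k_h]$ has profile $\phi(f,A^L)$.

As $L\to\infty$, we have $A^L\to A^\infty$ on finitely supported vectors, which form a core by Lemma 2.4. This implies strong resolvent convergence, and hence $f(A^L)\delta_x\to f(A^\infty)\delta_x$ [13, Theorems VIII.25 and VIII.20]. Moreover,

$$\|f(A^L)\delta_x\|^2\le c_f\min\big(1,\beta(x)^2/\xi^2\big),$$

and the right side is integrable in $(x,\xi)$. By (4), $\phi(f,A^L)\to\phi(f,A^\infty)$ in $\mathcal H$. Lemma 3.4 and Remark 3.2 now show that $f_h[u]$ has profile $\phi(f,A^\infty)$.

For any odd Borel function $f$, the spectral theorem and the substitution $\lambda=|E/\xi|$ give

$$\|\phi(f,A^\infty)\|^2_{\mathcal H}=\frac1{2\pi}\int_X\int\!\!\int f(E/\xi)^2\,d\xi\,d\mu_{xx}(E)\,dx=C\int_0^\infty\frac{f(\lambda)^2}{\lambda^2}\,d\lambda .\tag{5}$$

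Next let $f^0(\lambda)=\lambda1_{|\lambda|\le1}$. Choose odd functions $f^n,\tilde f^n\in C_c^1(\mathbb R)$ such that $|f^0-f^n|\le|\tilde f^n|$ and $\int(\tilde f^n/\lambda)^2d\lambda\to0$. Then

$$\|f^0_h[u]-f^n_h[u]\|\le\|\tilde f^n_h[u]\| .$$

By (5) and Remark 3.2, $f^0_h[u]$ has profile $\phi(f^0,A^\infty)$, whose squared norm is $C$. This profile is $\Phi$. Indeed,

$$\frac i{2\pi}\int f^0(E/\xi)\,e^{-i\xi t}\,d\xi=E\,\rho(|E|t),$$

and this identity in $L^2(dt)$ can be integrated against $\mu_{xy}$, because both sides have norm $O(|E|^{1/2})$.

It remains to pass from thresholds to ranks. Property (i) for $f_h^0[u]$ reads

$$\Theta(h):=\sum_{\sigma_k\le h}\sigma_k^2\sim Ch.\tag{6}$$

Consequently,

$$\#\{k:\sigma_k>h\}=2\int_h^\infty\frac{\Theta(s)-\Theta(h)}{s^3}\,ds\sim\frac Ch,$$

and $m\sigma_m\to C$. For $h=\sigma_m$, the functions $u-u_m$ and $f_h^0[u]$ differ by the terms with $k\le m$ and $\sigma_k=\sigma_m$. There are $o(m)$ such terms, so the difference has squared norm $o(h)$. ■

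**Lemma 3.4.** *For odd $f\in C^1_c(\mathbb R)$, there is a constant $c_f$ independent of $L$ such that*

$$\limsup_{h\to0}h^{-1}\|f_h[u]-f_h[k_h]\|^2\le c_fL^{-1/3}.$$

*Proof.* The function $\psi_1=\frac12\operatorname{sgn}-\psi$ is Lipschitz, and its derivative is supported in $[-1,1]$. Put

$$v(x,y)=\sum_a\kappa_a1_{I_a}(x)\,\psi_1\Big(\frac{y-\gamma_a(x)}{Lh}\Big).$$

Then $\|\partial_yv\|^2\le c/(Lh)$. By (1) and the choice of the cutoffs, $\|u-u^0-v-k_h\|^2\le ch/L$.

Replace $v$ by its averages in $y$ over $n=\lceil L^{-1/3}/h\rceil$ equal subintervals of $Y$. The result has rank at most $n$, and Poincaré's inequality bounds the squared error by $c/(Lhn^2)$. We obtain

$$u=k_h+r_h+q_h,\qquad\operatorname{rank}r_h\le L^{-1/3}h^{-1}+c,\qquad\|q_h\|^2\le cL^{-1/3}h.\tag{7}$$

Since $f\in C_c^1$, we have $|f(\lambda)-f(\lambda')|\le c_f|(\lambda-i)^{-1}-(\lambda'-i)^{-1}|$. Let $A,B$ be compact self-adjoint operators. Taking matrix entries between an eigenbasis of $A$ and an eigenbasis of $B$ yields, in Hilbert–Schmidt norm,

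$$\|f(A)-f(B)\|_{HS}\le c_f\|(A-i)^{-1}-(B-i)^{-1}\|_{HS}\le c_f\min\Big(\|A-B\|_{HS},\,2\sqrt{\operatorname{rank}(A-B)}\Big).$$

Apply this successively to the perturbations $\mathbf r_h/h$ and $\mathbf q_h/h$. The quantity to be estimated is then at most a constant times $h\operatorname{rank}r_h+h^{-1}\|q_h\|^2$, and (7) concludes the proof. ■

**Lemma 3.5.** *For fixed $L$ and odd $f\in C^1_c(\mathbb R)$, the family $f_h[k_h]$ has profile $\phi(f,A^L)$.*

*Proof.* On the support of $\chi_a$, the derivative $|\gamma_a'|$ is bounded above and below. So the integrals of $|k_h|/h$ along rows and columns are bounded by a constant $M$ independent of $h$, and $\|\mathbf k_h/h\|\le M$ by Schur's test. We enlarge $M$ so that $\|A^L\|\le M$ as well.

We first treat odd polynomials. Fix a regular $x$, and put

$$F^n_h=(\mathbf k_h/h)^{n-1}k_h(x,\cdot)\in L^2(Z).$$

For odd $n$ and $f(\lambda)=\lambda^n$, this is the section $f_h[k_h](x,\cdot)$. Uniformly in $x$ and $h$,

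$$|F_h^n|\le cM^{n-1},\qquad h^{-1}\|F_h^n\|^2\le cLM^{2n-2}.\tag{8}$$

By induction on $n$, for small $h$ the function $F^n_h$ is supported within distance $O(h)$ of the finitely many vertices at graph distance at most $n$ from $x$. The constants in this last statement may depend on $x$.

Along an edge we have $w_{y'}=\gamma_a'(x')w_{x'}$. Hence, for $z,z'\in[x]$ and $s\ne t$, the symmetrized kernel satisfies

$$|w_zw_{z'}|^{1/2}\,k_h(z+hw_zs,\;z'+hw_{z'}t)\to B(z,z';t-s).$$

Here $B$ vanishes off the edges, and for $y'=\gamma_a(x')$,

$$B(x',y';\tau)=B(y',x';-\tau)=\kappa_a\chi_a(x')|w_{x'}w_{y'}|^{1/2}\,\psi(w_{y'}\tau/L).$$

In the integral defining $F_h^{n+1}$ from $F_h^n$, use the variable $z+hw_zs$ near each vertex $z$ of the support. Induction and dominated convergence give, for $t\ne0$,

$$|w_z|^{1/2}F_h^n(z+hw_zt)\to B^{*n}(x,z;t),\tag{9}$$

where the power combines the matrix product with convolution in $t$.

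For $\ell>0$, an integration by parts gives $\int\psi(\tau/\ell)e^{i\xi\tau}d\tau=i\zeta(\ell\xi)/\xi$. Therefore

$$\int B(x',y';\tau)e^{i\xi\tau}d\tau=iA^L(x',y'),\qquad\int B(y',x';\tau)e^{i\xi\tau}d\tau=-iA^L(y',x').$$

Along a path from $x$ to a vertex $y\in Y$, the factors $\pm i$ multiply to $i$. So the limit in (9) is $|w_y|^{1/2}\phi(\lambda^n,A^L)(x,y,t)$.

For an odd polynomial, property (ii) now follows from (8) and (9) by dominated convergence. The support property gives convergence of the squared norm of each section, divided by $h$. Integration in $x$, again justified by (8), gives property (i).

For general $f$ and $\delta>0$, choose an odd polynomial $p$ with $|f(\lambda)-p(\lambda)|\le\delta|\lambda|$ on $[-M,M]$. Then

$$h^{-1}\|f_h[k_h]-p_h[k_h]\|^2\le cL\delta^2,\qquad\|\phi(f,A^L)-\phi(p,A^L)\|_{\mathcal H}\le\delta\,\|\phi(\lambda,A^L)\|_{\mathcal H}.$$

Remark 3.2 completes the proof. ■

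### 3.3. Distribution of the error

For $t\ne0$, let $u_*(x,y,t)=\lim_{h\downarrow0}u(x,y+hw_yt)$. This limit exists for almost every $x$, since $u(x,\cdot)$ is a step function. Theorem 3.3 gives

$$u_m\big(x,\,g(x)+\sigma_mg'(x)t\big)\to(u_*-\Phi)(x,g(x),t)\quad\text{in }L^2(I\times(-T,T)).\tag{10}$$

The next statement shows that the boundary and the ghost curves carry all of the error to leading order.

**Corollary 3.6.** *Let $G(x,y,s,r)$ be continuous on $\Omega\times\{0,1\}\times\mathbb R$, with $|G|\le cr^2$. Then*

$$\lim_{m\to\infty}m\int_\Omega G(x,y,u,u-u_m)\,dx\,dy=C\int_X\sum_{y\in[x]\cap Y}|w_y|\int_{\mathbb R}G(x,y,u_*,\Phi)\,dt\,dx .$$

*Proof.* From any subsequence, extract a further one along which (10) holds almost everywhere for all words. For fixed $x$, finitely many windows $\{y+\sigma_mw_yt:|t|<T\}$ with distinct centres are eventually disjoint. If $G\ge0$, Fatou's lemma in $t$ and then in $x$ shows that the lower limit of the left side is at least the right side. Apply this to $cr^2+G$ and to $cr^2-G$. Equality holds for $r^2$ by Theorem 3.3, and the result follows. ■

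## 4. Violation of the bounds

### 4.1. Overshoot at the boundary

We write $\mathrm d(s)=\operatorname{dist}(s,[0,1])$.

**Definition 4.1.** *The bounds fail persistently in an open set $\omega\subset\Omega$ if*

$$\liminf_{m\to\infty}\|\mathrm d(u_m)\|_{L^\infty(\omega)}>0\qquad\text{and}\qquad\liminf_{m\to\infty}\,m\int_\omega\mathrm d(u_m)^2>0 .$$

The second condition says that the violation in $\omega$ accounts for a fixed fraction of the total squared error.

**Lemma 4.2.** *Suppose that for every $x$ in a set of positive measure there are $y\in[x]\cap Y$ and $t\neq0$ with $(x,y)\in\omega$ and $(u_*-\Phi)(x,y,t)\notin[0,1]$. Then the bounds fail persistently in $\omega$.*

*Proof.* The condition on $t$ is open, and there are countably many words. So we can find $g$, $I$, $T$ and $\delta>0$ such that the graph of $g$ over $I$ lies in $\omega$, and $\mathrm d(u_*-\Phi)\ge\delta$ on a subset of $I\times(-T,T)$ of positive measure. Both conclusions follow from (10), since the change of variables has Jacobian $\sigma_m|g'|$ and $m\sigma_m\to C$. ■

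The profile (3) superposes classical profiles of different widths, so their overshoots might conceivably cancel. They never do so completely.

**Theorem 4.3.** *Under Assumption 2.1, the bounds fail persistently in every neighbourhood of $\partial\mathcal O$.*

*Proof.* Take a regular $x$ in some $I_a$ for which Lemma 2.4 holds. For $t>0$, put

$$D(t)=\sum_{y}H_x(x,y)\,|w_y|^{1/2}\,\Phi(x,y,t)=\int E^2\rho(t|E|)\,d\mu_{xx}(E),$$

where $y$ runs over the neighbours of $x$. The corresponding points $(x,y)$ lie on $\partial\mathcal O$. By (2), $u_*(x,y,t)$ equals $1$ if $H_x(x,y)>0$ and $0$ if $H_x(x,y)<0$.

Suppose that $u_*-\Phi\in[0,1]$ for all these $y$ and all $t>0$. Then every term of the sum is nonnegative, so $D\ge0$.

For $\lambda,\eta>0$, we have $\int_0^\infty e^{-\eta t}\rho(\lambda t)\,dt=(\pi\eta)^{-1}\arctan(\eta/\lambda)$. Differentiating in $\eta$ gives

$$\lambda^2\int_0^\infty te^{-\eta t}\rho(\lambda t)\,dt=\frac1\pi\Big(\frac{\arctan s}{s^2}-\frac1{s(1+s^2)}\Big),\qquad s=\frac\eta\lambda .$$

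The right side is bounded on $(0,\infty)$ and tends to $0$ as $s\to0$. Integrating against $\mu_{xx}$ shows that $\int_0^\infty te^{-\eta t}D(t)\,dt\to0$ as $\eta\downarrow0$. Since $D\ge0$, this forces $D=0$ almost everywhere. But $D(0^+)=\beta(x)^2/2>0$, a contradiction. Lemma 4.2 therefore applies. ■

### 4.2. Ghost edges of a convex domain

Suppose that $\mathcal O$ is convex, with $C^\infty$ boundary of positive curvature. Its *bounding rectangle* is the product of its projections on the axes.

Let $\iota_1$ be the involution of $\partial\mathcal O$ that exchanges points with the same abscissa, and let $\iota_2$ exchange points with the same ordinate. The *chess billiard* $b=\iota_1\circ\iota_2$ is a smooth orientation-preserving diffeomorphism [4, §2.1]. We use two classical facts [11, Chapter I]. Such a map has a periodic point if and only if its rotation number is rational. In the irrational case, all its trajectories are dense, by Denjoy's theorem.

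**Theorem 4.4.** *Let $\mathcal O$ be convex, with smooth boundary of positive curvature.*

*(i) If the rotation number of $b$ is irrational, the bounds fail persistently in every nonempty open subset of the bounding rectangle. In particular, $u_m$ converges uniformly to $u$ on no such subset.*

*(ii) If it is rational, there is a compact set $\Sigma$ of measure zero such that $m\int_K(u-u_m)^2\to0$ for every compact $K\subset\Omega\setminus\Sigma$.*

*Proof.* The oblique arcs are the four arcs between the extreme points of $\partial\mathcal O$ in the coordinate directions. A regular orbit contains no coordinate of these points. For a regular $x$ in the projection of $\mathcal O$, every vertex of $[x]$ thus has exactly two neighbours. Consecutive edges are exchanged alternately by $\iota_1$ and $\iota_2$. If $p\in\partial\mathcal O$ has abscissa $x$, then $[x]\cap Y$ is the set of ordinates of the points $b^n(p)$, $n\in\mathbb Z$.

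(i) A cycle in $[x]$ would give a periodic point of $b$, so $[x]$ is an infinite path. The given open set contains an open rectangle $I\times J$ disjoint from $\partial\mathcal O$. For regular $x\in I$, density of the trajectories provides $y\in[x]\cap J$.

By Lemma 4.5 below, $\Phi(x,y,\cdot)$ is not identically zero, for almost every such $x$. Being odd, it takes both signs. On the other hand, $u_*(x,y,\cdot)$ is constant and equal to $0$ or $1$. Hence $u_*-\Phi$ leaves $[0,1]$, and Lemma 4.2 applies.

(ii) Choose $q$ such that $\tilde b=b^q$ has a nonempty set $F$ of fixed points. Call the components of $\partial\mathcal O\setminus F$ gaps. The map $\tilde b$ preserves each gap, and is conjugate on it to a translation. Let $\Sigma_0$ be the closure of the union of the graphs of $\tilde b^n$, $n\in\mathbb Z$.

Consider $(p,p')=\lim_k(p_k,\tilde b^{n_k}p_k)$, where neither $p$ nor $p'$ is an endpoint of a gap. If one of them lies in a gap, so does the other. The sequence $n_k$ is then bounded, and $p'=\tilde b^np$ for some $n$. If both lie in $F$, the gaps containing the points $p_k$, when there are any, have lengths tending to zero, so $p'=p$.

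Thus $\Sigma_0$ is contained in countably many smooth curves, and has measure zero. Let $\Sigma$ be the union of its images under the $q$ smooth maps

$$(p,p')\mapsto(\text{abscissa of }p,\ \text{ordinate of }b^rp'),\qquad0\le r<q .$$

This compact null set contains every $(x,y)$ with $x$ regular and $y\in[x]\cap Y$. Apply Corollary 3.6 to $G=\varphi(x,y)r^2$, where $0\le\varphi\le1$ is continuous, equal to $1$ on $K$ and to $0$ on $\Sigma$. ■

**Lemma 4.5.** *Let $H_x$ be self-adjoint, and let $y\in[x]\cap Y$ be joined to $x$ by a unique shortest path. Then $\Phi(x,y,\cdot)$ is not identically zero.*

*Proof.* The Fourier transform of $\Phi(x,y,\cdot)$ is a nonzero multiple of

$$\xi^{-1}\int_{|E|\le|\xi|}E\,d\mu_{xy}(E).$$

If it vanishes, so does the image of the measure $E\,d\mu_{xy}$ under $E\mapsto|E|$. All moments of $\mu_{xy}$ converge absolutely, because $H_x$ preserves finitely supported vectors. We would then have $H_x^n(x,y)=0$ for every odd $n$. But when $n$ is the distance from $x$ to $y$, this entry is the product of the nonzero weights along the shortest path. ■

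**Remark 4.6 (Ellipses).** For the ellipse with boundary $(\cos\theta,\cos(\theta+\alpha))$, where $0<\alpha<\pi$, the chess billiard is $\theta\mapsto\theta+2\alpha$. The ghost curves lie on the curves

$$\big(\cos\theta,\ \cos(\theta+(2n+1)\alpha)\big),\qquad n\in\mathbb Z,$$

all inscribed in the same square. Case (i) holds exactly when $\alpha/\pi$ is irrational. Every ellipse has this form after translation and rescaling of the axes. When a noncircular ellipse is rotated, $\cos\alpha$ is a nonconstant analytic function of the angle. Case (i) therefore covers all but countably many orientations.

For the disc, the orbits are the cycles $\{\pm x,\pm y\}$, and every pair in $X\times Y$ from such a cycle is an edge. The four entries (2) are equal, so $\Phi=\pm\rho(2|w_y|^{1/2}t)$. Here the profile is the classical one, and there is no ghost edge.

### 4.3. Example: an unbounded overshoot

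The Cauchy–Schwarz inequality in (3) gives $|\Phi(x,y,t)|\le\frac12\sqrt{\beta(x)\beta(y)}$, where $\beta(y)^2=\sum_a|(\gamma_a^{-1})'(y)|$. The profile of a polygon is therefore bounded. Tangents parallel to the axes can remove this bound.

Let $\nu(s)=|2(s-\lfloor s\rfloor)-1|$. For $0\le s\le3$, put

$$\varphi_1(s)=\int_0^s\nu(r)^{\lfloor r\rfloor}\,dr,\qquad\varphi_2(s)=\int_0^s\nu(r)^{2-\lfloor r\rfloor}\,dr,$$

and define

$$\mathcal O=\{(\varphi_1(s),\varphi_2(r)):\ 0<r<s<\min(r+1,3)\}.\tag{11}$$

This is a Lipschitz domain with four $C^1$ sides, two of them straight. Cutting the other two at the integer and half-integer values of the parameter shows that Assumption 2.1 holds.

**Theorem 4.7.** *For the domain (11), $\operatorname{ess\,sup}u_m\to+\infty$ and $\operatorname{ess\,inf}u_m\to-\infty$ as $m\to\infty$.*

*Proof.* Let $s\in(0,1)$ with $s\ne1/2$, and write $\nu=\nu(s)$. For $j=0,1,2$, put $x_j=\varphi_1(j+s)$ and $y_j=\varphi_2(j+s)$. These six points form an orbit. Its edges are $x_jy_j$, with jump $-1$, and $x_{j+1}y_j$, with jump $+1$. With base point $x=x_2$, we have $w_{x_j}=\nu^{j-2}$ and $w_{y_j}=\nu^{-j}$.

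Let $W_1,W_2$ be the diagonal matrices formed by these weights. Let $N$ be the $3\times3$ matrix whose only nonzero entries are $N_{j+1,j}=1$. The block of $H_x$ indexed by $X\times Y$ is $B=W_1^{1/2}(N-I)W_2^{1/2}$, and

$$W_1^{-1/2}BB^TW_1^{1/2}=\nu^{-2}M_\nu,\qquad M_\nu=(I-N)(I-\nu N^T).$$

The corresponding block of $H_x\rho(t|H_x|)$ is $\rho(t\sqrt{BB^T})B$. Hence, for $\tau>0$,

$$\Phi(x_2,y_0,\nu\tau)=\big[\rho(\tau\sqrt{M_\nu})\,(N-I)\big]_{2,0}.$$

As $s\to1/2$, the matrix $M_\nu$ tends to the Jordan block $I-N$. The function $\mu\mapsto\rho(\tau\sqrt\mu)$ is holomorphic near $1$. With $F(\mu)=\mu\,\rho(\tau\sqrt\mu)$, we obtain

$$\lim_{s\to1/2}\Phi(x_2,y_0,\nu\tau)=-\big[F(I-N)\big]_{2,0}=-\frac{F''(1)}2=\frac{\sin\tau}{4\pi}+\frac{\tau\cos\tau}{8\pi}.$$

The last expression is unbounded above and below. For $s\ne1/2$ and $t>0$, the function $\Phi(x_2,y_0,t)$ is continuous in $(s,t)$. So, for every $R$, each of the inequalities $\Phi>R$ and $\Phi<-R$ holds on a nonempty open set of pairs $(s,t)$. By (10), we get $\liminf\operatorname{ess\,sup}u_m\ge R$ and $\limsup\operatorname{ess\,inf}u_m\le1-R$. ■

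The large values found in this proof occur along a ghost curve outside $\mathcal O$, at positive distance from the boundary.

## 5. Application to penalized best approximations

### 5.1. Nearly optimal approximations

The violations cannot be removed by an asymptotically negligible increase of the error.

**Lemma 5.1.** *Let $v_m\in\mathcal R_m$ satisfy $\limsup m\|u-v_m\|^2\le(1+\eta)C^2$, with $0\le\eta\le1$. Then*

$$\limsup_{m\to\infty}m\|v_m-u_m\|^2\le6\,C^2\sqrt\eta .$$

*Proof.* Let $P$ be an orthogonal projection of rank $m$, acting in the first variable, such that $Pv_m=v_m$. Put $p_k=\|Pe_k^1\|^2$ and $d_k=|1_{k\le m}-p_k|$. Since $\sum_kp_k\le m$,

$$\begin{aligned}\Delta:=\|u-v_m\|^2-\|u-u_m\|^2&=\|Pu-v_m\|^2+\sum_k\sigma_k^2(1_{k\le m}-p_k)\\&\ge\|Pu-v_m\|^2+\sum_k|\sigma_k^2-\sigma_m^2|\,d_k .\end{aligned}$$

We also have $\|Pu-u_m\|^2=\sum_k\sigma_k^2d_k$.

Fix $0<\delta\le1/2$, and split this last sum according to whether $|\sigma_k^2-\sigma_m^2|\ge\delta\sigma_k^2$. The indices for which this inequality fails contribute at most

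$$\Theta\big(\sigma_m(1-\delta)^{-1/2}\big)-\Theta\big(\sigma_m(1+\delta)^{-1/2}\big)\le\frac{2\delta C^2+o(1)}m,$$

by (6). The other indices are controlled by $\Delta/\delta$. Altogether,

$$m\|v_m-u_m\|^2\le\frac{2m\Delta}\delta+4\delta C^2+o(1).$$

Take $\delta=\sqrt\eta/2$ if $\eta>0$, and let $\delta\to0$ if $\eta=0$. ■

When $\eta=0$, the error $u-v_m$ has profile $\Phi$ by Remark 3.2. All the conclusions of Section 4 then hold for $v_m$. We mention two cases.

*Smoothed or sampled data.* Suppose that $\|\tilde u^{(m)}-u\|^2=o(1/m)$, and let $v_m$ be the rank-$m$ truncated SVD of $\tilde u^{(m)}$. Then $\|u-v_m\|\le\|u-u_m\|+2\|\tilde u^{(m)}-u\|$, so $\eta=0$.

*Two-phase coefficients.* Let $a_m$ be the rank-$m$ truncated SVD of $a_0+a_1u$, where $a_0,a_1>0$ are constants. Then $v_{m+1}=(a_m-a_0)/a_1$ belongs to $\mathcal R_{m+1}$, and $\|u-v_{m+1}\|\le\|u-u_{m-1}\|$. Again $\eta=0$. For the domain (11), it follows that $\operatorname{ess\,inf}a_m\to-\infty$, however weak the contrast between the phases.

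### 5.2. Cost of the bounds

Following [12, Section 5.1], we consider the penalty and the penalized functional

$$j(v)=\int_\Omega\mathrm d(v)^2,\qquad J_\epsilon(v)=\frac12\|u-v\|^2+\epsilon\,j(v).$$

We put $\mathcal E_m(\epsilon)=\inf_{v\in\mathcal R_m}J_\epsilon(v)$, where $\epsilon=\infty$ stands for the exact constraint $0\le v\le1$. Theorem 3.3 gives $m\,\mathcal E_m(0)\to C^2/2$. By Corollary 3.6 and Theorem 4.3, the limit

$$\Pi=\lim_{m\to\infty}m\,j(u_m)=C\int_X\sum_{y\in[x]\cap Y}|w_y|\int_{\mathbb R}\mathrm d(u_*-\Phi)^2\,dt\,dx$$

exists and satisfies $0<\Pi\le C^2$.

**Theorem 5.2.** *Under Assumption 2.1, for every $\epsilon\in(0,\infty]$,*

$$\frac{C^2}2<\liminf_{m\to\infty}m\,\mathcal E_m(\epsilon)\le\limsup_{m\to\infty}m\,\mathcal E_m(\epsilon)<\infty .$$

*As $\epsilon\to0$, both limits equal $C^2/2+\epsilon\,\Pi+O(\epsilon^{5/4})$.*

*Proof.* The choice $v=u_m$ gives $\limsup m\,\mathcal E_m(\epsilon)\le C^2/2+\epsilon\Pi$.

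For $\epsilon\le1/2$, choose $v_m\in\mathcal R_m$ with $J_\epsilon(v_m)\le\mathcal E_m(\epsilon)+o(1/m)$. Lemma 5.1 applies with $\eta=2\epsilon\Pi/C^2$. The functional $\sqrt j$ is the distance to a subset of $V$, and is therefore $1$-Lipschitz. It follows that

$$\liminf_{m\to\infty}m\,j(v_m)\ge\Pi-2\sqrt{6\Pi}\,C\,\eta^{1/4}.$$

Together with $\|u-v_m\|\ge\|u-u_m\|$, this proves the expansion. The strict inequality follows for small $\epsilon$, and then for all $\epsilon$ by monotonicity.

Finally, the averages of $u$ over the cells of a uniform $m\times m$ grid define an element of $\mathcal R_m$ with values in $[0,1]$. It differs from $u$ only on the $O(m)$ cells that meet $\partial\mathcal O$. Hence $\mathcal E_m(\infty)=O(1/m)$. ■

Since $\mathcal E_m$ is an infimum over all of $\mathcal R_m$, the lower bound applies to the progressive and updated constructions of [12] in two variables, and to any other construction.

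## 6. Conclusion

For plane domains satisfying Assumption 2.1, we have determined the limit profile of the error of the truncated SVD of the indicator function. It is the classical Gibbs profile evaluated on a matrix attached to each orbit of the boundary. The bounds always fail near the boundary. They fail throughout the bounding rectangle for smooth convex domains of positive curvature with irrational rotation number, and they can fail by an unbounded amount for a Lipschitz domain. Enforcing them preserves the order $1/m$ of the squared error but strictly increases its constant.

Several questions remain. We have not computed this constant under exact constraints, nor decided whether exactly constrained minimizers retain ghost edges. We do not know whether $u_m$ is uniformly bounded when the boundary is smooth. In three or more variables, only cylinders are covered, and other domains would require a substitute for the spectral calculus used here.
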